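# Determinant Maximization under Partition Constraints: Beyond the van der Waerden Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $L$ be a positive semidefinite matrix and $\mathcal M$ a partition matroid of rank $r$ on its rows. We consider the problem of finding a basis of $\mathcal M$ whose principal minor in $L$ is largest. The best known approximation factor is $r^r/r!=\Theta(e^r/\sqrt r)$, due to Nikolov and Singh. We give a randomized polynomial time algorithm with factor $\exp(r-\Omega(\sqrt r/\log^4 r))$. We also show that when $L$ has rank $r$, the integrality gap of the Nikolov–Singh relaxation is $\exp(r-\tilde\Theta(\sqrt r))$.

The algorithm solves a geometric concave program, slightly lengthens a random sample of the input vectors, and solves the program again before rounding. The analysis combines a permanent inequality for stable polynomials with a martingale argument.

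## 1 Introduction

In the *maximum determinant problem under partition constraints*, the input is a positive semidefinite (PSD) matrix $L$ of rank $d$ indexed by a set $U$, a partition $U=P_1\cup\dots\cup P_k$, and integers $b_1,\dots,b_k$ with sum $r$. The family $\mathcal B$ of bases consists of the sets meeting each $P_i$ in exactly $b_i$ elements. We want to approximate
$$\mathrm{OPT}=\max_{B\in\mathcal B}\det(L_{B,B}).$$
Special cases include constrained MAP inference for determinantal point processes, maximum entropy sampling, and the largest simplex problem; see [NS16, Nik15].

Nikolov and Singh [NS16] gave a relaxation and a rounding scheme whose output has expected value at least $(r!/r^r)\,\mathrm{OPT}$. The recent approximate counting algorithm of Chen and Liu [CL26] turns this into a guarantee that holds with high probability, up to a factor $1+\epsilon$. The quantity $r!/r^r$ is the van der Waerden bound, and it is tight for that rounding scheme. We show that a different fractional solution does better by a superpolynomial factor.

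### 1.1 Our Results and Techniques

**Theorem 1.1** *There are a constant $c>0$ and a randomized polynomial time algorithm with the following property. Given a rational PSD matrix $L$ of any rank and a partition matroid of rank $r\ge2$, it returns with probability at least $2/3$ a basis $B$ such that*
$$\det(L_{B,B})\ \ge\ \exp\Big(-r+c\,\frac{\sqrt r}{\log^4 r}\Big)\,\mathrm{OPT}.$$

We use [CL26] only in the last step. Without it the same bound holds in expectation, which is the form of the theorem in [NS16].

The improvement is in the second term of the exponent, and the base remains $e$. Against the relaxation of [NS16], this second term is optimal up to logarithms. For $d=r$, with $L$ the Gram matrix of vectors $v_j\in\mathbb R^r$ and $P(\mathcal B)$ the base polytope, that relaxation is
$$\mathrm{CP}=\sup_{x\in P(\mathcal B)}\ \inf\Big\{\det\Big(\sum_j x_jy_jv_jv_j^T\Big):\ y>0,\ \prod_{j\in B}y_j=1\ \ \forall B\in\mathcal B\Big\}.$$

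**Theorem 1.2** *For large $r$, the supremum of $\mathrm{CP}/\mathrm{OPT}$ over instances with $d=r$ and $\mathrm{OPT}>0$ lies between $\exp(r-O(\sqrt r\log r))$ and $\exp(r-\Omega(\sqrt r/\log^4r))$.*

**Techniques.** An inequality of Anari and Oveis Gharan [AO17] lets us multiply the squared length of a vector by $1/(1-\beta)$ at a price of $\kappa=-\beta-\log(1-\beta)$ in the logarithm of the rounding guarantee. We do this to $2r$ randomly sampled vectors. Moving mass $\beta$ onto a sampled vector raises the logarithm of the relaxation by about $\kappa$, so this much breaks even.

The profit comes from the other vectors. Once a sampled vector carries more mass, it pays to shift weight towards vectors that are more nearly orthogonal to it. This plan meets two obstacles.

First, the vectors may be equiangular, so that no shift helps. Section 3 shows that the random reweighting itself destroys such structure.

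Second, each change of weights moves the minimizer of the inner program, which has one variable per part and may be arbitrarily ill-conditioned. This difficulty is absent under a cardinality constraint. Section 4 shows that the resulting loss is small, except on instances where plain rounding already beats $e^{-r}$ by the required amount.

### 1.2 More Related Work

For a cardinality constraint the factor $r^r/r!$ is due to Nikolov [Nik15]. The corresponding existence statement is the Dvoretzky–Rogers volume bound, for which constant-factor improvements are known; see [FNZ18].

Sun and Vondrák [SV26] and Bansal and Xu [BX26] find $e^{O(r)}$-approximate bases of partition matroids without approximate counting. For general matroids of rank at least $d$, Bansal, Li, Singh and Xu [BLSX26] give a deterministic $e^{O(d)}$-approximation, and Laddha [Lad26] gives a randomized $e^{2d+\epsilon}$-approximation. Rounding by conditional expectations with the help of [CL26] appears in [BLSX26, Remark 1.4] and [Lad26], and we use it in the same way.

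## 2 The Algorithm

We first simplify the instance. Replace each $P_i$ by $b_i$ copies with bound one. This preserves $\mathrm{OPT}$, since a set containing two copies of an element has determinant zero. Duplicate elements so that every part has at least two.

If $\mathrm{OPT}=0$ any basis will do, so assume $\mathrm{OPT}>0$. Replace $L$ by $L+\epsilon I$, where $\epsilon$ has polynomial bit length and changes each $r\times r$ minor by at most $e^{-2r}\mathrm{OPT}$. Now $U=P_1\cup\dots\cup P_r$, $|U|=n$, and $L$ is the Gram matrix of linearly independent vectors $v_j\in\mathbb R^n$.

Bounded $r$ is handled by enumeration, so we assume $r$ is large. The letters $c,C$ denote positive absolute constants that may change from line to line. For $z\in\mathbb R^r$ and $j\in P_i$ we write $z(j)=z_i$.

### 2.1 Geometric Concave Program

For $\xi\in\mathbb R_{\ge0}^U$ let
$$g(\xi)=\inf_{z\in\mathbb R^r}\ \log\det\Big(I+\sum_j\xi_je^{z(j)}v_jv_j^T\Big)-\sum_iz_i .$$
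The function $g$ is concave and nondecreasing, and $g(t\xi)=g(\xi)+r\log t$.

For $\xi>0$, the determinant is a polynomial in the $e^{z_i}$ with nonnegative coefficients that contains every monomial with exponents in $\{0,1,2\}$. So the objective is strictly convex and has a unique minimizer, whose norm is polynomial in the input size when $\xi$ is rational. As in [NS16], the ellipsoid method evaluates $g$ and maximizes it over $P(\mathcal B)$ to exponentially small error.

Let $x\in P(\mathcal B)$ maximize $g(x)-\epsilon'\sum_jx_j\log x_j$, where $\epsilon'=1/(r^2n)$. The entropy term forces $x>0$. It also makes the objective strongly concave, so $x$ can be computed to exponentially small error. Such an error has a negligible effect on the probabilities and expectations below, and we work with the exact $x$.

Let $z$ be the minimizer for $x$, let $M=I+\sum_jx_je^{z(j)}v_jv_j^T$, and set
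$$u_j=e^{z(j)/2}M^{-1/2}v_j,\qquad A_i=\sum_{j\in P_i}x_ju_ju_j^T,\qquad X=\sum_iA_i,\qquad Q=M^{-1},\qquad \tau=\sum_i\operatorname{tr}A_i^2 .$$
Then
$$Q+X=I,\qquad \operatorname{tr}A_i=1,\qquad |u_j|^2\le1+r^{-2}.\tag{1}$$
The second relation is optimality of $z$. For the third, optimality of $x$ says that $|u_j|^2-\epsilon'\log x_j$ is constant on each part. Averaging with weights $x_j$ bounds this constant by $1+\epsilon'\log n$.

**Lemma 2.1** *We have $\mathrm{OPT}\le2e^{g(x)}$. If $\operatorname{tr}X^2<r/4$, then $\mathrm{OPT}\le2e^{g(x)-r/2}$. When the original matrix has rank $r$, the same bounds hold for $\mathrm{CP}$.*

**Proof:** List eigenvalues in decreasing order. Let $x'\in P(\mathcal B)$, and let $O$ be an $r\times n$ matrix with $\|O\|\le1$. We have $e^{z(j)/2}v_j=M^{1/2}u_j$, and $\sum_jx'_ju_ju_j^T$ has trace at most $r(1+r^{-2})$. By AM-GM,
$$e^{-\sum_iz_i}\det\Big(\sum_jx_j'e^{z(j)}Ov_jv_j^TO^T\Big)\le2e^{-\sum_iz_i}\prod_{m\le r}\lambda_m(M)=2e^{g(x)}\prod_{m>r}(1-\lambda_m(X)).$$
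Taking $x'=1_B$, with $O$ an isometry on the span of $\{v_j\}_{j\in B}$, bounds $\det(L_{B,B})$. Taking $O$ to map each $v_j$ to its unperturbed vector bounds $\mathrm{CP}$; splitting the parts does not decrease $\mathrm{CP}$, by [NS16, Lemma 2.8].

The last product is at most $1$. If $\operatorname{tr}X^2<r/4$, then $\sum_{m\le r}\lambda_m(X)<r/2$, and since $\operatorname{tr}X=r$ the product is at most $e^{-r/2}$. $\square$

### 2.2 Stable Polynomials

A real polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. Products of nonnegative linear forms are stable, and so is $\det(Q+\sum_jy_jN_j)$ for PSD matrices $N_j$. Let $\operatorname{cap}_\alpha(p)=\inf_{y>0}p(y)/\prod_jy_j^{\alpha_j}$.

**Theorem 2.2** [AO17, Theorem 1.1] *Let $p,q$ be multilinear stable polynomials in $m$ variables with nonnegative coefficients $p_S,q_S$, and let $\alpha\in[0,1]^m$. Then*
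$$\sum_Sp_Sq_S\ge\operatorname{cap}_\alpha(p)\operatorname{cap}_\alpha(q)\prod_j\alpha_j^{\alpha_j}(1-\alpha_j)^{1-\alpha_j}.$$

Take $q=\prod_i\sum_{j\in P_i}y_j$ and $\alpha\in P(\mathcal B)$. AM-GM gives $\operatorname{cap}_\alpha(q)\ge\prod_j\alpha_j^{-\alpha_j}$, so
$$\sum_{B\in\mathcal B}p_B\ge\operatorname{cap}_\alpha(p)\prod_j(1-\alpha_j)^{1-\alpha_j}.\tag{2}$$

For $x'\in P(\mathcal B)$, let $\mathrm{Val}(x')$ be the expectation of $\det(L_{B,B})$ when one element is drawn independently from each part according to $x'$. It is the coefficient of $y_1\cdots y_r$ in $\det(I+\sum_jx'_j\,y(j)\,v_jv_j^T)$. For a small rational constant $\beta_0$, put
$$\beta=\frac{\beta_0}{\lceil\log r\rceil},\qquad\beta'=\frac{\beta}{1-\beta},\qquad\kappa=-\beta-\log(1-\beta).$$
For $S\subseteq U$, let $\rho_Sx'$ be $x'$ with its coordinates in $S$ divided by $1-\beta$.

**Lemma 2.3** *(a) $\log\mathrm{Val}(x)\ge g(x)-r+\tau/2$.*

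*(b) For every $S\subseteq U$ and every positive $x'\in P(\mathcal B)$, we have $\log\mathrm{Val}(x')\ge g(\rho_Sx')-r-\kappa|S|$.*

The mixed discriminant bound behind (a) also appears in [GL26, Section 7.3].

**Proof:** (a) $\mathrm{Val}(x)$ is $e^{g(x)}$ times the coefficient of $y_1\cdots y_r$ in $\det(Q+\sum_iy_iA_i)$. Write the spectral decompositions $A_i=\sum_m\alpha_{im}o_{im}o_{im}^T$. Apply (2) to $p(y)=\det(Q+\sum_{i,m}y_{im}\alpha_{im}o_{im}o_{im}^T)$, with the variables partitioned by $i$. The function $\log p$ is convex in $\log y$, and at $y=1$ it has value $0$ and gradient $\alpha$. So $\operatorname{cap}_\alpha(p)=1$. Now use $(1-t)\log(1-t)\ge-t+t^2/2$.

(b) Let $p(y)=\det(I+\sum_jx'_jy_jv_jv_j^T)$, and let $z'$ be the minimizer in $g(\rho_Sx')$. Let $\alpha$ be the gradient of $\log p(\rho_Sy)$ in $\log y$ at $y_j=e^{z'(j)}$. Then $\alpha\in P(\mathcal B)$, and by convexity
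$$\log\operatorname{cap}_\alpha(p)=g(\rho_Sx')+\sum_{j\in S}\alpha_j\log(1-\beta).$$
Apply (2). For $j\notin S$ use $(1-t)\log(1-t)\ge-t$. For $j\in S$ use that $t+t\log(1-\beta)+(1-t)\log(1-t)$ has minimum $-\kappa$, attained at $t=\beta$. $\square$

### 2.3 Rounding Algorithm

**Theorem 2.4** [CL26, Corollary C.13] *The mixed discriminant of $n$ rational PSD matrices of order $n$ admits a fully polynomial randomized approximation scheme.*

Since $\det(I+\operatorname{diag}(y)L)=\det L\cdot\det(L^{-1}+\operatorname{diag}(y))$, the number $\mathrm{Val}(x')$ is a known multiple of the mixed discriminant of $r$ diagonal matrices and $n-r$ copies of $L^{-1}$. It is linear in the restriction of $x'$ to each part. We can therefore *round* $x'$ one part at a time, estimating each conditional expectation within a factor $1\pm1/(10r)$ and keeping the best element. With high probability this gives a basis of value at least $\mathrm{Val}(x')/2$.

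The algorithm is as follows.

1. Compute $x$ and round it.
2. Repeat $10r$ times: draw $a_1,\dots,a_{2r}$ independently with $\Pr[a_t=j]=x_j/r$, and let $S=\{a_1,\dots,a_{2r}\}$. Find a positive $x'\in P(\mathcal B)$ maximizing $g(\rho_Sx')$ up to additive error $1$, and round it.
3. Return the best basis found.

Sections 3 and 4 prove the following statement.

**Theorem 2.5** *Let $\beta_0$ be a sufficiently small constant. Suppose that $\operatorname{tr}X^2\ge r/4$ and $\tau\le\sqrt r/\log^4r$. Then, with probability at least $1/r$ over $S$,*
$$\max_{x'\in P(\mathcal B)}g(\rho_Sx')\ge g(x)+2r\kappa+\Omega(\sqrt r/\log^4r).$$

**Proof of Theorems 1.1 and 1.2:** If either hypothesis of Theorem 2.5 fails, Lemmas 2.1 and 2.3(a) show that step 1 finds a basis of the required value. Otherwise the event in Theorem 2.5 occurs in some repetition with probability at least $1-e^{-10}$, and Lemmas 2.1 and 2.3(b) apply. This proves Theorem 1.1.

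To obtain the bound in expectation without Theorem 2.4, choose one of the $10r+1$ fractional solutions at random and sample a basis from it. This loses only a factor $O(r)$.

Lemma 2.1 also bounds $\mathrm{CP}$, so letting $\epsilon\to0$ gives the upper bound in Theorem 1.2. The lower bound is proved in Appendix A. $\square$

## 3 Breaking Equiangularity

From now on we assume the hypotheses of Theorem 2.5. The objects built in Sections 3 and 4 serve only the analysis and are never computed. In these two sections $c$ and $C$ do not depend on $\beta_0$.

### 3.1 Kernels and a Reference Process

We work in $L^2(x)$, with $\langle f,h\rangle=\sum_jx_jf(j)h(j)$. A *kernel* $\phi:U\times U\to\mathbb R$ acts by $(\phi f)(j)=\sum_kx_k\phi(j,k)f(k)$, and a function acts by multiplication. Products, powers, traces, the order $\preceq$ and the norm $\|\phi\|$ refer to these operators. We write $\circ$ for the entrywise product, and
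$$\langle\phi,\psi\rangle=\sum_{j,k}x_jx_k\phi(j,k)\psi(j,k),\qquad\|\phi\|_2^2=\langle\phi,\phi\rangle.$$

Let $\|\phi\|_\diamond$ be the maximum of $\|\phi\|$, the $L^2(x)$ norms of the rows and columns of $\phi$, and the absolute values of its entries. By Cauchy–Schwarz and the Schur test, this norm is submultiplicative for both products. The dual norm
$$\Gamma(K)=\max\{\langle\phi,K\rangle:\|\phi\|_\diamond\le1\}$$
will measure the available profit. Let $\mathsf P(j,k)$ be $1$ if $j$ and $k$ lie in the same part, and $0$ otherwise. Then $\mathsf P$ is an orthogonal projection and $\|\mathsf P\|_\diamond=1$.

We often use two elementary bounds:
$$|\langle\phi,K\rangle|\le\|\phi\|\operatorname{tr}K\quad(K\succeq0),\qquad\Big\|\sum_jx_jd_jw_j^T\Big\|_F^2\le\Big\|\sum_jx_jw_jw_j^T\Big\|\sum_jx_j|d_j|^2.\tag{3}$$
We also need a dimension-free form of Tropp's matrix Freedman inequality, proved in Appendix B. By dilation it applies to vectors and scalars too.

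**Lemma 3.1** *Consider a martingale of symmetric matrices that starts at $0$ and has increments of norm at most $1$. Suppose its predictable quadratic variation always has norm at most $1$ and trace at most $r$. Then its norm ever exceeds $C\log r$ with probability at most $r^{-20}$.*

Write $a=a_{t+1}$, let $\Delta$ denote the increment from time $t$ to $t+1$, and let $\mathbb E_t$ denote expectation given $a_1,\dots,a_t$. Define a martingale by
$$G_0=I,\qquad\Delta G=-\beta\,G_t(u_au_a^T-X/r)G_t,$$
stopped as soon as $\|G_t-I\|>1/20$. Thus $\|G_t-I\|\le1/10$ always. Lemma 3.1 applies to $(G_t-I)/(C\beta)$, so for small $\beta_0$ the process stops by time $2r$ with probability at most $r^{-20}$.

At time $t$ let
$$w_j=G_t^{1/2}u_j,\qquad Y(j,k)=w_j^Tw_k,\qquad K=K_t=Y\circ Y,$$
and put $\Gamma^*=\max_{0\le t\le r}\mathbb E\,\Gamma(K_t)$.

We have $|w_j|^2\le2$ and $\sum_jx_jw_jw_j^T\preceq2I$. Hence $\|Y\|_\diamond\le2$, $\|K\|_\diamond\le4$ and $K1\le4$. Since $\langle f,Kf\rangle=\|\sum_jx_jf(j)w_jw_j^T\|_F^2$, we also have $K_0/2\preceq K_t\preceq2K_0$. Therefore
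$$\langle1,K1\rangle\ge r/8,\qquad\langle\mathsf P,K\rangle\le2\tau,\qquad 1/64\le\operatorname{tr}K^2\le4\operatorname{tr}K_0^2\le16\,\Gamma^*.\tag{4}$$

With $Y_a=Y(\cdot,a)$, before stopping we have
$$\Delta Y=-\beta(Y_a\otimes Y_a-Y^2/r),\qquad \Delta K=2Y\circ\Delta Y+\Delta Y\circ\Delta Y.$$
Expand $\Delta Y\circ\Delta Y$ into three terms, each a multiple of a PSD kernel. Then (3) gives
$$|\langle\phi,\Delta Y\circ\Delta Y\rangle|\le\beta^2\|\phi\|\,(K^2(a,a)+C/r).\tag{5}$$
In particular, for any $\phi$ determined by time $t$,
$$|\mathbb E_t\langle\phi,\Delta K\rangle|\le C\beta^2\|\phi\|\,\Gamma^*/r.\tag{6}$$

The next estimate is also proved in Appendix B.

**Lemma 3.2** *For $t\le2r$, let $H_t=\sum_jx_j(|w_j|^2-1)^2+\beta^2\sum_{m\le t}K_t^2(a_m,a_m)$. Then $\mathbb EH_t\le C\beta^2\Gamma^*$.*

### 3.2 A Lower Bound on the Available Profit

The random part of $\Delta K$ is governed by the kernel $T_a(j,k)=Y(j,k)Y(j,a)Y(k,a)$. We show that it correlates with bounded kernels whenever $K$ itself does not.

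**Lemma 3.3** *At any time there are symmetric kernels $\psi_a$, $a\in U$, such that*
$$\sum_ax_a\langle\psi_a,T_a\rangle\ge c\sqrt r-C\,\Gamma(K).$$
*They satisfy $\|\psi_a\|_\diamond\le C$ and $\sum_ax_a\psi_a(j,k)^2\le C$ for all $j,k$. The operator $\sum_ax_a\psi_a^2$ has norm at most $C$ and diagonal entries at most $1$.*

**Proof:** Let $\lambda=r^{-1/2}$, $\Gamma=\Gamma(K)$ and $\delta=\lambda\Gamma$. We may assume that $\delta$ is below a small constant, since otherwise $\psi_a=0$ works.

*Removing exceptional elements.* A kernel $0\preceq\phi\preceq I$ with diagonal entries at most $1$ has $\|\phi\|_\diamond\le1$. By semidefinite duality there are a kernel $E\succeq0$ and a function $\nu\ge0$ with
$$K\preceq E+\nu,\qquad\operatorname{tr}E+\langle1,\nu\rangle\le\Gamma.$$
A kernel with entries in $[0,1]$, $\phi1\le1$ and $\phi^T1\le1$ also has $\|\phi\|_\diamond\le1$. By linear programming duality there are a function $\nu'\ge0$ and a symmetric kernel $\theta\ge0$ with
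$$K(j,k)\le\tfrac12(\nu'(j)+\nu'(k))+\theta(j,k),\qquad\langle1,\nu'\rangle+\langle1,\theta1\rangle\le\Gamma.$$

Discard the elements at which $\nu$, $\nu'$ or $\theta1$ exceeds $\lambda$. Their total mass is at most $2\delta r$. All kernels and sums below are restricted to the remaining elements, and $\psi$ is extended by zero. Now $K\preceq E+\lambda I$.

Call a pair *large* if $K(j,k)>2\lambda$. On large pairs $K\le2\theta$. It follows that $K^2(j,j)\le16\lambda$, and so all entries of $K^2$ are at most $16\lambda$. Let $\tilde Y$ be $Y$ with its large pairs set to zero. The Schur test gives $\|Y-\tilde Y\|\le\sqrt{2\lambda}$. Define $\tilde T_a$ like $T_a$, with $\tilde Y$ in place of $Y$. Then $\|\tilde T_a\|_\diamond\le C\lambda$, and
$$\sum_ax_a\|T_a-\tilde T_a\|_2^2\le3\sum_{(j,k)\text{ large}}x_jx_kK(j,k)K^2(j,k)\le C\delta.\tag{7}$$

Let $\Sigma=\sum_ax_a\tilde T_a^2$. For any function $f$,
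$$\langle f,\Sigma f\rangle=\sum_{a,k}x_ax_k\tilde Y(k,a)^2\,(\tilde Yf\tilde Y)(k,a)^2\le2\lambda\|\tilde Yf\tilde Y\|_2^2.$$
Moreover $\|YfY\|_2^2\le4\langle f,Kf\rangle$ and $\|\tilde Yf\tilde Y-YfY\|_2^2\le C\lambda\langle f,f\rangle$. So for some constant $C_1\ge1$,
$$\Sigma\preceq C_1(\lambda E+\lambda^2I).\tag{8}$$

*Normalizing the rows.* Let $\mu(j,k)=\sum_ax_a\tilde T_a(j,k)^2$, which is at most $32\lambda^2$. Let $\omega$, with values in $(0,1]$, maximize $\langle1,\log\omega\rangle-\frac r2\langle\omega,\mu\omega\rangle$. Then $\omega(j)(\mu\omega)(j)\le1/r$, with equality where $\omega(j)<1$. Put $T'_a=\omega\tilde T_a\omega$. We claim that
$$\sum_ax_a\langle T'_a,T_a\rangle=\langle\omega,\mu\omega\rangle\ge c.\tag{9}$$

This is immediate if $\{\omega<1\}$ has mass at least $r/200$. Otherwise the set $\{\omega=1\}$ misses mass at most $r/128$ of $U$. By (4) and $K1\le4$, the restriction $K'$ of $K$ to this set has $\langle1,K'1\rangle\ge r/16$, and hence $\operatorname{tr}K'^3\ge16^{-3}$. This trace is the weighted sum of $T_a(j,k)^2$ over triples in the set, so (9) follows from (7).

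*Bounding the operator norm.* Let $\Sigma'=\sum_ax_aT_a'^2$. Then $\Sigma'\preceq\omega\Sigma\omega$ and $\Sigma'(j,j)\le\lambda^2$. Let $R$ project onto the eigenvectors of $\Sigma'$ with eigenvalue above $2C_1\lambda^2$. Since $R\preceq\Sigma'/\lambda^2$, we have $R(j,j)\le1$ and so $\|R\|_\diamond\le1$. By (8),
$$2C_1\lambda^2\operatorname{tr}R\le\operatorname{tr}(R\Sigma')\le C_1\delta+C_1\lambda^2\operatorname{tr}R.$$
Thus $\lambda^2\operatorname{tr}R\le\delta$, and both $\operatorname{tr}(R\Sigma')$ and $\operatorname{tr}(R\Sigma)$ are at most $2C_1\delta$. With (7) this gives
$$\sum_ax_a\big(\|RT_a'\|_2^2+\|RT_a\|_2^2\big)\le C\delta.$$

Set $\psi_a=\sqrt r\,(I-R)T'_a(I-R)$. By (9) and Cauchy–Schwarz, $\sum_ax_a\langle\psi_a,T_a\rangle\ge\sqrt r(c-C\delta)$. Clearly $\|\psi_a\|_\diamond\le C$. The bounds on $\sum_ax_a\psi_a^2$ hold because this operator is at most $r(I-R)\Sigma'\preceq r\Sigma'$.

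For the entrywise bound, expand $\psi_a/\sqrt r$ into four terms. The mean square $\sum_ax_a(\cdot)(j,k)^2$ is at most $\mu(j,k)$ for $T'_a$. Since the rows of $R$ have norm at most $1$, it is at most $\Sigma'(k,k)$ for $RT'_a$ and $RT_a'R$, and at most $\Sigma'(j,j)$ for $T'_aR$. Each of these is $O(1/r)$. $\square$

**Lemma 3.4** $\Gamma^*\ge c\beta\sqrt r/\log r$.

**Proof:** Define a martingale by $\Phi_0=0$ and $\Delta\Phi=-(\psi_a-\mathbb E_t\psi_a)$, using Lemma 3.3 at time $t$, and stop it together with $G$. Always $\|\Phi_t\|_\diamond\le Cr$ for $t\le r$. By Lemma 3.1, the operator norm of $\Phi_t$, the norm of any fixed row, and any fixed entry each exceed $C\log r$ with probability at most $r^{-20}$.

Before stopping,
$$\mathbb E_t\Delta\langle\Phi,K\rangle=2\beta\,\mathbb E_t\langle\psi_a,T_a\rangle-2\beta\langle\mathbb E_t\psi_a,\mathbb E_tT_a\rangle+\mathbb E_t\langle\Phi_{t+1},\Delta Y\circ\Delta Y\rangle.$$
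Here $\|\mathbb E_t\psi_a\|_2\le1$ and $0\preceq\mathbb E_tT_a=Y\circ Y^2/r\preceq2K/r$. So by (4) the second term is $O(\beta\Gamma^*/r)$. By (5) and $\|\Phi_{t+1}\|\le\|\Phi_t\|+C$, the third has expectation $O(\beta^2\Gamma^*\log r/r)$. Summing over $t<r$,
$$\mathbb E\langle\Phi_r,K_r\rangle\ge c\beta\sqrt r-C\Gamma^*.$$

For an upper bound, obtain $\Phi'$ from $\Phi_r$ by zeroing the rows, columns and entries that exceed $C\log r$. Then $\mathbb E\|\Phi_r-\Phi'\|_2^2\le Cr^{-16}$, and so $\|\Phi'\|_\diamond\le C\log r$ outside an event of probability $O(r^{-16})$. On that event $|\langle\Phi_r,K_r\rangle|\le Cr^2$. As $\|K_r\|_2\le4\sqrt r$, we get $\mathbb E\langle\Phi_r,K_r\rangle\le C\Gamma^*\log r+1$. Comparing the two bounds proves the lemma. $\square$

## 4 Raising the Value of the Program

### 4.1 Two Tools

The first tool describes how a subspace moves under diagonal scaling. Part (c) is a form of the second-order robustness used in scaling algorithms [AGLOW18].

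**Lemma 4.1** *Let $B$ have $m$ linearly independent columns, and let $\Lambda(Z)=\log\det(B^Te^ZB)$ for diagonal $Z$. Let $V(Z)$ denote a matrix whose columns form an orthonormal basis of the range of $e^{Z/2}B$.*

*(a) For any $G\succ0$, the basis can be chosen so that*
$$\|V(Z)-BG^{1/2}\|_F^2\le\operatorname{tr}(GB^TB)-m-\log\det G+\Lambda(Z)-2\Lambda(Z/2).$$

*(b) Suppose $B^TB=I$, and let $F(Z)=\Lambda(Z)-\operatorname{tr}(ZBB^T)$. The basis can be chosen so that $\|V(Z)-B\|_F^2\le F(Z)$.*

*(c) In the setting of (b), the diagonal of $V(Z)V(Z)^T$ is within $\ell_1$ distance $2F(Z)$ of its linear approximation at $Z=0$.*

**Proof:** (a) Choose the basis so that $N=V(Z)^TBG^{1/2}$ is PSD. The left side equals $m+\operatorname{tr}(GB^TB)-2\operatorname{tr}N$. Now use $\operatorname{tr}N\ge m+\log\det N$ and $\log\det N=\Lambda(Z/2)-\frac12\Lambda(Z)+\frac12\log\det G$.

(b) Take $G=I$. The bound becomes $F(Z)-2F(Z/2)$, and $F\ge0$ by convexity of $\Lambda$.

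(c) At a point with basis $V$, the gradient of $\Lambda$ is the diagonal of $VV^T$, and $\nabla^2\Lambda(Z,Z)=\min_R\|ZV-VR\|_F^2$. Shifting the point by a diagonal matrix $\sigma$ replaces $V$ by $e^{\sigma/2}VA$ with $\|A\|\le e^{\|\sigma\|/2}$. Substituting $A^{-1}RA$ for $R$ shows that $\nabla^2\Lambda(Z,Z)$ grows by a factor of at most $e^{2\|\sigma\|}$. Hence $|\nabla^3\Lambda(Z,Z,\sigma)|\le2\|\sigma\|\nabla^2\Lambda(Z,Z)$. Integrate this at the points $tZ$, $0\le t\le1$, against $(1-t)\,dt$. $\square$

The second tool is a weighted form of the coherence-reducing reweighting of Cohen et al. [CLM+15]. A proof is in Appendix B.

**Lemma 4.2** *Let $\mathcal V$ be a linear space of functions on $\Omega\subseteq U$. There is $\omega:\Omega\to[0,1]$ such that $\{\omega<1\}$ has mass at most $\dim\mathcal V$, and $\|h\|_\infty^2\le\langle h,h\rangle$ for all $h\in\sqrt\omega\,\mathcal V$.*

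### 4.2 Moving the Weights

Let $t_0\le r$ be a deterministic time with $\mathbb E\Gamma(K_{t_0})=\Gamma^*$. Let $\phi_0$ attain $\Gamma(K_{t_0})$, and put $\phi=(I-\mathsf P)\phi_0(I-\mathsf P)$. Then $\|\phi\|_\diamond\le4$. For any kernel $\psi$, Cauchy–Schwarz gives $\langle\mathsf P\psi,K\rangle^2\le\langle\mathsf P,K\rangle\langle\psi^T\psi,K\rangle\le2\tau\|\psi\|_\diamond^2\Gamma(K)$. Hence
$$\langle\phi,K_{t_0}\rangle\ge\Gamma(K_{t_0})/2-C\tau.\tag{10}$$

Let $\eta\le\beta/4$ be chosen later. Put $s_t^0=-\beta\mathsf P-\eta\phi$ for $t_0\le t<t_0+r$, and $s^0_t=-\beta\mathsf P$ at other times. An element $j$ is *frozen* from the first time $t$ at which $|\sum_{m<t}s_m^0(j,a_{m+1})|>1/4$. Let $s_t$ be $s_t^0$ with the frozen rows set to zero. Define weights by
$$\xi_0=x,\qquad\xi_{t+1}(j)=\xi_t(j)+x_js_t(j,a_{t+1})+\beta'\,1[j=a_{t+1}].$$
Because of freezing, $\xi_t-\beta'\sum_{m\le t}1_{a_m}$ always lies between $x/2$ and $2x$.

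We say that the process *fails* at time $t$ if any of the following holds:

- the martingale $G$ has stopped;
- the frozen elements have mass above $r^{-10}$;
- $\|\sum_{m\le t}u_{a_m}u_{a_m}^T\|>1/(10\beta)$;
- some part has received more than $1/(10\beta)$ samples.

By Lemma 3.1 and Markov's inequality, for small $\beta_0$ it fails by time $2r$ with probability at most $r^{-8}$. Let $t_*$ be the minimum of $2r$ and the first failure time. For $t<t_*$ the kernel $s=s_t$ satisfies
$$\|s\|_\diamond\le2\beta,\qquad\|\mathsf Ps+\beta\mathsf P\|_2\le\|s-s_t^0\|_2\le r^{-5},\tag{11}$$
and $s1$ equals $0$ on frozen elements and $-\beta$ elsewhere.

We track the value of the program together with an explicit upper bound on it. With $M_t=Q+\sum_j\xi_t(j)u_ju_j^T$, let
$$g_t=g(\xi_t)-g(x),\qquad\bar g_t=\operatorname{tr}(G_tM_t)-n-\log\det G_t,\qquad D_t=\bar g_t-g_t.$$
Then $g_t\le\log\det M_t\le\bar g_t$, and $g_0=D_0=0$. The errors will be measured by
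$$N_t=1+\tau+D_t+H_t,\qquad q(s)=\langle ss^T+s^Ts+s\circ s,\,K_t\rangle,\qquad\varepsilon_t=\beta N_t+q(s_t).$$
In the next two proofs we drop the index $t$ and write $s_a=s(\cdot,a)$.

**Lemma 4.3** *For $t<t_*$, we have $r(\mathbb E_t\Delta\bar g-\kappa)\le-\beta\langle s,K\rangle+C\beta$.*

**Proof:** Let $l=|w_a|^2$, $X'=\sum_jx_jw_jw_j^T$, and $M'=\beta'w_aw_a^T+\sum_jx_js_a(j)w_jw_j^T$. Since $\mathbb E_t\Delta G=0$,
$$\mathbb E_t\Delta\bar g=\mathbb E_t\Big[\operatorname{tr}M'-\beta w_a^TM'w_a+\tfrac\beta r\operatorname{tr}(X'M')-\log\det\big(I-\beta w_aw_a^T+\tfrac\beta rX'\big)\Big].$$
Up to $O(\beta/r)$, the first three terms have expectations $\beta\beta'\,\mathbb E_tl$, $\ -\beta\beta'\,\mathbb E_tl^2-\beta\langle s,K\rangle/r$, and $0$.

The log-determinant is at least $\log(1-\beta l)+\log\det(I+\beta X'/r)$, and the last term here is at least $\beta\,\mathbb E_tl-C\beta/r$. So
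$$\mathbb E_t\Delta\bar g\le\mathbb E_th(l)-\beta\langle s,K\rangle/r+C\beta/r,\qquad h(l)=\beta\beta'(l-l^2)-\beta l-\log(1-\beta l).$$
The function $h$ is concave on $[0,2]$, with $h'(1)=0$ and $h(1)=\kappa$. Hence $h\le\kappa$. $\square$

The main step is a matching lower bound for the true value.

**Lemma 4.4** *For $t<t_*$, we have $r(\mathbb E_t\Delta g-\kappa)\ge-\beta\langle s,K\rangle-C\varepsilon$.*

**Proof:** Let $B$ consist of the rows $\sqrt{\xi_j}u_j^T$ and the rows of $Q^{1/2}$. Identify $z\in\mathbb R^r$ with the diagonal matrix $Z$ having entries $z(j)$ on the first kind of row and $0$ on the second. Then $g_t=\min_z(\Lambda(Z)-\sum_iz_i)$.

Let $V$ be the basis given by Lemma 4.1(a) at the minimizer, with $G=G_t$. Write its $j$-th row as $\sqrt{\xi_j}\hat u_j^T$, and put
$$\ell_j=|\hat u_j|^2,\qquad d_j=\hat u_j-w_j,\qquad\hat A_i=\sum_{j\in P_i}\xi_j\hat u_j\hat u_j^T.$$
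We have $\sum_i\hat A_i\preceq I$. Minimality gives $\operatorname{tr}\hat A_i=1$ and $\sum_j\xi_j|d_j|^2\le D$.

Move the origin of $z$ to the minimizer, so that the current objective is $g_t+F(z)$, with $F$ as in Lemma 4.1(b) for $V$. Define $\hat u_j(z)$ and $\ell_j(z)$ from $V(z)$ in the same way. The derivative of $\ell(z)$ at $0$ is
$$(Jz)_j=z(j)\ell_j-\sum_iz_i\,\hat u_j^T\hat A_i\hat u_j.$$
Let $W_{ii'}=\operatorname{tr}(\hat A_i\hat A_{i'})$. Then $0\preceq W\preceq I$, the Hessian of $F$ at $0$ is $I-W$, and $\sum_{j\in P_i}\xi_j(Jz)_j=((I-W)z)_i$. By Lemma 4.1(b,c),
$$\sum_j\xi_j|\hat u_j(z)-\hat u_j|^2\le F(z),\qquad\sum_j\xi_j|\ell_j(z)-\ell_j-(Jz)_j|\le2F(z).\tag{12}$$
Consequently, for every function $f$,
$$\Big|\sum_j\xi_jf(j)(Jz)_j\Big|\le2\Big(\sum_j\xi_j\ell_jf(j)^2\Big)^{1/2}\sqrt{F(z)}+3\|f\|_\infty F(z).\tag{13}$$
Since $x\le2\xi$, these bounds also hold with $x$ in place of $\xi$, up to constant factors.

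*Step 1: Comparison with the reference process.* We have $\sum_jx_j(\sqrt{\ell_j}-1)^2\le C(D+H)\le CN$. In particular
$$\sum_{\ell_j\le4}x_j(\ell_j-1)^2+\sum_{\ell_j>4}x_j(1+\ell_j)\le CN.\tag{14}$$
Let $S_a=\sum_jx_js_a(j)\hat u_j\hat u_j^T$ and $\hat K(j,k)=(\hat u_j^T\hat u_k)^2$. We claim that
$$\sum_ax_a\|S_a\|_F^2+\langle s\circ s,\hat K\rangle+\beta|\langle s,\hat K-K\rangle|\le C\varepsilon.\tag{15}$$

With $w$ in place of $\hat u$, the first sum would be $\langle ss^T,K\rangle\le q(s)$. By (3), this replacement changes $S_a$ by a matrix of squared Frobenius norm at most $C\sum_jx_js_a(j)^2|d_j|^2$. The weighted sum of these errors over $a$ is at most $C\beta^2D$.

Next let $E(j,k)=\hat u_j^T\hat u_k-Y(j,k)=d_j^T\hat u_k+w_j^Td_k$. Then $\|E\|_2^2\le CD$, which bounds the second term. For the third, write $\hat K-K=2Y\circ E+E\circ E$ and $E(j,k)=d_j^Tw_k+w_j^Td_k+d_j^Td_k$.

- The term $E\circ E$ contributes $O(\beta D)$.
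- The term $d_j^Td_k$ contributes $O(\beta D)$ by (3), because $Y(j,k)\,d_j^Td_k$ is a PSD kernel.
- The term $d_j^Tw_k$ contributes $2\sum_jx_jd_j^T\big(\sum_kx_ks(j,k)w_kw_k^T\big)w_j=O(\sqrt{Dq(s)})$. The term $w_j^Td_k$ is symmetric.

This proves (15).

*Step 2: There are few ill-conditioned directions.* Write $\hat A_i=A_i'+A_i''$, where $A_i'=\beta'\sum_{m\le t:\,a_m\in P_i}w_{a_m}w_{a_m}^T$. The matrix $A''_i$ is the sum of a PSD matrix below $2G^{1/2}A_iG^{1/2}$ and of $\sum_{j\in P_i}\xi_j(d_j\hat u_j^T+w_jd_j^T)$.

As the process has not failed, $\operatorname{tr}A_i'\le1/2$ and $\|\sum_iA_i'\|\le1/2$. In particular $\sum_j\xi_jw_jw_j^T\preceq CI$, so (3) with weights $\xi$ gives
$$\sum_i\|A_i''\|_F^2\le C(\tau+D)\le CN.\tag{16}$$

The Gram matrix of the $A_i'$ is nonnegative with row sums at most $1/4$, so $\|\sum_iz_iA_i'\|_F\le|z|/2$. Let $\mathcal Z$ be spanned by the eigenvectors of $W$ with eigenvalue above $1/2$. Every unit $z\in\mathcal Z$ has $\|\sum_iz_iA_i''\|_F\ge2^{-1/2}-1/2$. By (16), $\dim\mathcal Z\le CN$.

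*Step 3: The new gradient is small.* For $a$ with $\ell_a\le4$, let $p_a=\beta'/(1+\beta'\ell_a)=\beta/(1+\beta(\ell_a-1))$. Define $\gamma_a\in\mathbb R^r$ by
$$\gamma_a^Tz=\langle s_a,Jz\rangle+p_a(Jz)_a.$$
Its $i$-th coordinate is
$$\sum_{j\in P_i}x_js_a(j)(\ell_j-1)+\Big(\sum_{j\in P_i}x_js_a(j)+p_a\ell_a1[a\in P_i]\Big)-\operatorname{tr}(\hat A_iS_a)-p_a\hat u_a^T\hat A_i\hat u_a.$$
We square each of the four terms and sum over $i$, and over such $a$ with weights $x_a$.

- By Minkowski's inequality and then Cauchy–Schwarz, the first gives at most $C\beta^2\sum_i(\sum_{j\in P_i}x_j|\ell_j-1|)^2\le C\beta^2N$.
- The second gives at most $C\beta^2N$, by (11), (14) and $|p_a\ell_a-\beta|\le2\beta|\ell_a-1|$.
- The third gives at most $\sum_ax_a\|S_a\|_F^2$, since $W\preceq I$.
- In the fourth, $A_i''$ contributes at most $C\beta^2N$ by (16). Each part holds at most $1/(10\beta)$ samples, so $\sum_i(\hat u_a^TA_i'\hat u_a)^2\le C\beta\sum_{m\le t}K(a,a_m)^2+C|d_a|^2$. Thus $A_i'$ contributes at most $C\beta(H+D)$.

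Altogether, $\sum_{\ell_a\le4}x_a|\gamma_a|^2\le C\varepsilon$.

*Step 4: The new gradient is absorbed by $F$.* Apply Lemma 4.2 to the space $J\mathcal Z$ on $\Omega=\{\ell\le4\}$, and set $\omega=0$ outside $\Omega$. By Step 2 and (14),
$$\sum_{\omega(j)<1}x_j(1+\ell_j)\le CN.\tag{17}$$
Let $\Pi$ be the kernel of the orthogonal projection onto $\sqrt\omega\,J\mathcal Z$. For $a$ with $\omega(a)=1$, define
$$h_a=\Pi(\sqrt\omega s_a)+p_a\Pi(\cdot,a),\qquad f_a=(1-\omega)s_a+\sqrt\omega\,h_a,\qquad m_a^2=|\gamma_a|^2+\langle h_a,h_a\rangle+\langle\ell,f_a^2\rangle.$$
Then $\langle f_a,Jz\rangle=\gamma_a^Tz$ for $z\in\mathcal Z$, and $\|f_a\|_\infty\le2\beta+m_a$. Since $\|s\|\le2\beta$, we have $\sum_ax_a\langle h_a,h_a\rangle\le C\beta^2\operatorname{tr}\Pi\le C\beta^2N$. With (17) and Step 3, this gives $\sum_ax_am_a^2\le C\varepsilon$.

The functional $z\mapsto\gamma_a^Tz-\langle f_a,Jz\rangle$ vanishes on $\mathcal Z$. It has norm at most $Cm_a$, as one sees by letting $z\to0$ in (13). It therefore equals $\zeta^T(I-W)z=\sum_j\xi_j\zeta(j)(Jz)_j$ for some $\zeta\in\mathbb R^r$ with $|\zeta|\le Cm_a$. Applying (13) to $f_a$ and to $\zeta$,
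$$|\gamma_a^Tz|\le Cm_a\sqrt{F(z)}+C(\beta+m_a)F(z)\qquad\text{for all }z.$$

Call $a$ *good* if $\omega(a)=1$ and $m_a$ is below a sufficiently small constant, and *bad* otherwise. Then, using (17) and Markov's inequality,
$$|\gamma_a^Tz|\le F(z)/2+Cm_a^2\quad\text{for good }a,\qquad\quad\beta\sum_{a\text{ bad}}x_a(1+\ell_a)\le C\varepsilon.\tag{18}$$

*Step 5: The new objective.* Fix $a$. Let $\sigma$ be diagonal, with entries $x_js_a(j)/\xi_j$ and zeros on the rows from $Q^{1/2}$. Then $\|\sigma\|\le4\beta$. Let $S_a(z)=V(z)^T\sigma V(z)$, so that $S_a(0)=S_a$. We have
$$\Delta g=\min_z\Big[F(z)+\log\det(I+S_a(z))+\log\big(1+\beta'\hat u_a(z)^T(I+S_a(z))^{-1}\hat u_a(z)\big)\Big].\tag{19}$$
The second term is at least $\operatorname{tr}S_a(z)-\|S_a(z)\|_F^2$. By (12) and (3), this is at least
$$\langle s_a,\ell\rangle+\langle s_a,Jz\rangle-2\|S_a\|_F^2-C\beta F(z).\tag{20}$$

Suppose $a$ is good. Consider the unit vectors $y(z)=V(z)\hat u_a(z)/\sqrt{\ell_a(z)}$ and $y=y(0)$. By Jensen's inequality, the quadratic form in (19) is at least $\ell_a(z)\exp(-y(z)^T\sigma y(z))$. By convexity of $\log(1+e^t)$, the third term of (19) is then at least
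$$\log(1+\beta'\ell_a)+p_a\ell_a\Big[\log\frac{\ell_a(z)}{\ell_a}-y(z)^T\sigma y(z)\Big].$$

Let the columns of $O$ be an orthonormal basis of $\hat u_a^\perp$, and let $F_a\ge0$ be the function of Lemma 4.1(b) for the matrix $VO$. Cramer's rule gives
$$\log(\ell_a(z)/\ell_a)=(Jz)_a/\ell_a+F_a(z)-F(z).$$
The matrix $y(z)y(z)^T$ is the difference of the projections onto the ranges of $e^{Z/2}V$ and $e^{Z/2}VO$. So by Lemma 4.1(b), $|\pm y(z)-y|^2\le8(F+F_a)$ for a suitable sign. It follows that
$$y(z)^T\sigma y(z)\le y^T\sigma y+C|\sigma y|^2+F(z)+F_a(z).$$
Also $\ell_ay^T\sigma y=\hat u_a^TS_a\hat u_a$ and $\ell_a|\sigma y|^2\le2\langle s_a^2,\hat K(\cdot,a)\rangle$. Hence the third term of (19) is at least
$$\log(1+\beta'\ell_a)+p_a(Jz)_a-p_a\hat u_a^TS_a\hat u_a-C\langle s_a^2,\hat K(\cdot,a)\rangle-C\beta F(z).\tag{21}$$

The linear terms in (20) and (21) add up to $\gamma_a^Tz$, which (18) controls. Moreover $\log(1+\beta'\ell_a)\ge\kappa+\beta\ell_a-\beta(\ell_a-1)^2$ and $|p_a-\beta|\le2\beta^2|\ell_a-1|$. Put
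$$I_a=\kappa+\beta\ell_a+\langle s_a,\ell\rangle-\beta\,\hat u_a^TS_a\hat u_a.$$
For good $a$ we conclude that
$$\Delta g\ge I_a-C\Big(m_a^2+\|S_a\|_F^2+\langle s_a^2,\hat K(\cdot,a)\rangle+\beta(\ell_a-1)^2\Big).$$

For bad $a$, drop the third term of (19), which is nonnegative, and bound $\langle s_a,Jz\rangle$ in (20) by (13). Since $\ell\le2+2(\sqrt\ell-1)^2$, this gives
$$\Delta g\ge I_a-C\Big(\beta(1+\ell_a)+\|S_a\|_F^2+\langle s_a^2,(\sqrt\ell-1)^2\rangle\Big).$$

By Steps 1 and 4, the error terms have weighted sum $O(\varepsilon)$ over $a$. Finally, $s1\ge-\beta$ gives $\sum_ax_aI_a\ge r\kappa-\beta\langle s,\hat K\rangle$, and (15) lets us replace $\hat K$ by $K$. $\square$

### 4.3 Proof of Theorem 2.5

The form $q$ is positive semidefinite and quadratic in $s$, with $q(\mathsf P)\le6\tau$ and $q(s)\le C\|s\|_2^2$. The kernel $\phi\phi^T+\phi^T\phi+\phi\circ\phi$ has bounded $\diamond$-norm and is determined at time $t_0$. So (6) gives $\mathbb Eq(\phi)\le C\Gamma^*$ for $t_0\le t\le2r$. Together with (11) and Lemma 3.2, this yields
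$$\mathbb E[\varepsilon_t1_{t<t_*}]\le\beta\,\mathbb ED_{t\wedge t_*}+C\varepsilon^*,\qquad\text{where }\ \varepsilon^*=\beta(1+\tau)+(\beta^3+\eta^2)\Gamma^*.$$

Subtracting Lemma 4.4 from Lemma 4.3 gives
$$\mathbb ED_{(t+1)\wedge t_*}\le(1+C/r)\,\mathbb ED_{t\wedge t_*}+C\varepsilon^*/r.$$
Hence $\mathbb ED_{t\wedge t_*}\le C\varepsilon^*$ for all $t\le2r$.

Now sum Lemma 4.4 over $t<t_*$. The term $-\beta\mathsf P$ of $s_t^0$ contributes nonnegatively. Frozen rows and the failure event change the sum by $O(1/r)$. By (10) and (6),
$$\mathbb E[g_{t_*}-\kappa t_*]\ge\frac{\beta\eta}r\sum_{t=t_0}^{t_0+r-1}\mathbb E\langle\phi,K_t\rangle-C\varepsilon^*\ge\beta\eta\Big(\frac{\Gamma^*}2-C\tau-C\beta^2\Gamma^*\Big)-C\varepsilon^*.$$
Take $\eta$ to be a sufficiently small constant multiple of $\beta$. By Lemma 3.4 and the hypothesis on $\tau$, we have $1+\tau=o(\beta\Gamma^*)$. So the right side is at least $c\beta^2\Gamma^*=\Omega(\sqrt r/\log^4r)$.

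On the other hand, $g_t\le\operatorname{tr}(M_t-I)\le Cr$ always, and failure has probability at most $r^{-8}$. Therefore, with probability at least $1/r$, the process does not fail and
$$g(\xi_{2r})\ge g(x)+2r\kappa+\Omega(\sqrt r/\log^4r).$$

On this event let $x''=\xi_{2r}-(\beta'-\beta)\sum_{m\le2r}1_{a_m}$. Then $x''>0$ and $\rho_Sx''\ge\xi_{2r}$. Without freezing, every part would have $x''$-mass exactly $1$, so each has mass at most $1+r^{-8}$. Normalizing each part gives $x'\in P(\mathcal B)$ with $g(\rho_Sx')\ge g(\xi_{2r})-1$. $\square$

## 5 Conclusion

We improved the approximation factor under partition constraints from $r^r/r!$ to $\exp(r-\tilde\Omega(\sqrt r))$, and showed that this matches the integrality gap of the Nikolov–Singh relaxation in the full rank case up to logarithms in the second term. We do not know the correct power of the logarithm. Our algorithm uses randomness both to choose $S$ and to round, and it would be interesting to remove either use. It is also open whether the same guarantee holds for all matroids. Our proof relies on the partition structure in Lemmas 2.3 and 4.4.

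## A The Integrality Gap

We prove the lower bound in Theorem 1.2. Let $P_1,\dots,P_r$ be independent uniformly random orthonormal bases of $\mathbb R^r$, with all $b_i=1$. A feasible $y$ in $\mathrm{CP}$ takes a single value $y_i$ on $P_i$, and $\prod_iy_i=1$. At the uniform $x$ the objective is $(\sum_iy_i/r)^r\ge1$. So $\mathrm{CP}\ge1$.

Each of the $r^r$ bases consists of $r$ independent uniform unit vectors. The squared distance from such a vector to a fixed subspace of codimension $m$ has $p$-th moment $\prod_{l=0}^{p-1}\frac{m+2l}{r+2l}$. Using $N!\le N^{N+1}e^{1-N}$, for $p\le r$ we get
$$\mathbb E\,\mathrm{OPT}^p\le r^r\prod_{l=0}^{p-1}\frac{(r+2l)!}{(2l)!\,(r+2l)^r}\le\exp\big(r\log r-pr+Cp^2\log r\big).$$
Taking $p=\lceil\sqrt r\,\rceil$ shows that some instance has $0<\mathrm{OPT}\le\exp(-r+C\sqrt r\log r)$. $\square$

## B Omitted Proofs

**Proof of Lemma 3.1:** We follow the intrinsic dimension argument of [Min17]. Let $N_t$ be the martingale, stopped when its norm first exceeds $C\log r$, and let $V_t$ be its predictable quadratic variation. Tropp [Tro11] shows that for increments of norm at most $1$, $\operatorname{tr}\exp(\pm N_t-V_t)$ is a supermartingale. So at the final time $A=\pm N_t-V_t$ satisfies
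$$\mathbb E\operatorname{tr}(e^A-I-A)\le\mathbb E\operatorname{tr}V_t\le r.$$
The function $e^s-1-s$ is nonnegative, and $\lambda_{\max}(A)\ge\lambda_{\max}(\pm N_t)-1$. Markov's inequality finishes the proof. $\square$

**Proof of Lemma 3.2:** By (1), the first sum in $H_0$ is at most $2/r$. Each $|w_j|^2=Y(j,j)$ is a martingale, and $\sum_jx_j\mathbb E_t(\Delta Y(j,j))^2\le\beta^2\operatorname{tr}K^2/r$. So by (4) the first sum in $H_t$ has expectation $O(\beta^2\Gamma^*)$.

For the second sum, fix $m$, let $b=a_m$, and follow $\Theta=K^2(b,b)=\sum_jx_jY(j,b)^4$. At time $m-1$ its expectation is $\mathbb E\operatorname{tr}K^2/r\le C\Gamma^*/r$. Step $m$ multiplies $Y(\cdot,b)$ by a number in $[0,1]$ and adds a function bounded by $C/r$. So $\mathbb E\Theta\le C\Gamma^*/r$ at time $m$ as well.

For later steps use $(y+\delta)^4\le y^4+4y^3\delta+8y^2\delta^2+3\delta^4$. This gives
$$\mathbb E_t\Delta\Theta\le\frac{C}{r}\Big(K^3(b,b)+\sum_ax_aK(a,b)^2K^2(a,a)\Big)\le\frac Cr\,\Theta.$$
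Hence $\mathbb E\Theta\le C\Gamma^*/r$ up to time $2r$. Summing over $m$ proves the lemma. $\square$

**Proof of Lemma 4.2:** Write $\mathcal V=\{j\mapsto b_j^Tv:v\in\mathbb R^k\}$ with $k=\dim\mathcal V$. For $\epsilon>0$ let $A=\epsilon I+\sum_jx_j\omega(j)b_jb_j^T$, and choose $\omega\in(0,1]^\Omega$ to maximize $\sum_jx_j\log\omega(j)-\log\det A$. At the maximum, $\omega(j)b_j^TA^{-1}b_j\le1$, with equality where $\omega(j)<1$.

Summing with weights $x_j$ shows that $\{\omega<1\}$ has mass at most $k$. By Cauchy–Schwarz, $\omega(j)(b_j^Tv)^2\le v^TAv$ for all $j$ and $v$. Any limit point of $\omega$ as $\epsilon\to0$ has both required properties. $\square$
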